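# Keeping Up With Greedy Set Cover On Very Large Datasets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalable algorithms for Set Cover are usually analyzed against the optimum, but tested against the greedy algorithm. We ask what it costs to guarantee what the tests measure. How many passes over the data are needed to find a cover, any cover, that is nearly as small as the greedy cover of the same instance?

We answer this for algorithms that scan the sets in a fixed, worst-case order. With $n$ items, greedy itself can be run in fewer than $\sqrt{2n}$ passes and near-linear memory. With $\sqrt{2n}-\ln^{10}n$ passes, no randomized algorithm stays within any constant factor of greedy. This holds for unlimited time and any fixed polynomial amount of memory, provided the number of sets may be a larger polynomial. In the same setting, with $P$ passes and $2\lceil\ln^2 n\rceil\le P\le\sqrt{2n}-1$, the best possible factor is $\ln(n/P-P/2)\pm O(\log\log n)$. We obtain corresponding bounds for the disk-friendly relaxation of greedy and for Max Coverage.

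**Keywords:** set cover, greedy heuristic, multiple passes, lower bounds

## 1. INTRODUCTION

In the Set Cover problem, we are given $m$ sets over a universe of $n$ items, and want as few of them as possible whose union is the universe. The standard tool is the greedy algorithm, which keeps taking a set with the most uncovered items. Its worst-case ratio is about $\ln n$ [13], but it is popular because it usually does far better than this.

On data too large for memory, greedy is slow. Cormode, Karloff and Wirth [7] therefore proposed *disk-friendly greedy* (DFG), which accepts a set whose number of uncovered items is within a factor $p$ of the maximum. DFG is close to greedy in two different senses:

- Its worst-case ratio to the optimum, $1+p\ln n$, is close to greedy's worst-case ratio.
- On each of their eight datasets, its cover was at most 1% larger than the one found by their inverted-index implementation of greedy.

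The first statement is a theorem and the second is an observation. Yet the second is the one a user needs. If greedy is nearly optimal on her data, a matching worst-case bound does not tell her that a faster method will be.

It is easy to make DFG lose to greedy (Section 2.2). But a better algorithm might not lose. It would not have to reproduce greedy's choices: it could solve a linear program, or sample the data and search exhaustively, and return an entirely different cover. The alternative is the multiple pass implementation of exact greedy, which [7] found impractical on large inputs. Is there anything in between?

**Our Contributions.** We consider algorithms that make $P$ passes over the sets in a fixed, worst-case order. Our algorithms are deterministic and use $O(n\log m)$ bits of memory. Our lower bounds allow randomization, unlimited time and $n^c$ bits for any constant $c$, on instances with $m=n^{c+O(1)}$ sets.

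- We show that staying within any constant factor of greedy takes $\sqrt{2n}-O(\log^{10}n)$ passes, while fewer than $\sqrt{2n}$ passes suffice to run greedy exactly.
- We find the trade-off. For $2\lceil\ln^2n\rceil\le P\le\sqrt{2n}-1$, the best factor is
$$\ln\left(\frac nP-\frac P2\right)\pm O(\log\log n).$$
So an algorithm that saves just 1% of the passes can lose a factor of $(\frac12-o(1))\ln n$.
- We show that the relaxed rule is also as cheap as it can be. For fixed $1<p\le1.05$, it can be followed in about $\log_pn$ passes. Any smaller constant fraction of this number loses a factor $\Omega(\log n)$ against DFG.
- For Max Coverage with $\beta\sqrt{2n}$ passes, where $0<\beta<1$ is fixed, we show that the fraction of greedy's coverage that can be guaranteed is $1-(1-\beta^2)/e\pm o(1)$.

These results are asymptotic and count passes. They do not bound the I/O cost of algorithms that rearrange the data on disk.

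**Outline of the paper.** Section 2 sets up the question. Section 3 gives the algorithm, and Section 4 gives the lower bound and the resulting trade-offs. Section 5 treats Max Coverage and two variations of the model, and Section 6 concludes.

### 1.1 Prior work

Scalable covering algorithms have been designed for streams [17], MapReduce [6] and external memory [4, 7], with guarantees relative to the optimum. The multiple pass implementation of exact greedy in [7] takes about $2\sqrt n$ passes if its threshold is set to $\sqrt n$.

The closest lower bounds are due to Chakrabarti and Wirth [5] and, recently, Assadi and Sundaresan [3]. Both use pointer chasing, and we borrow their idea that a set can encode a pointer through the items it leaves uncovered. In their instances each pointer shrinks the uncovered universe by a large factor, so their bounds stop at about $\log n/\log\log n$ passes. In our instances for exact greedy, each pointer lowers the set size by only one.

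A second line of work uses set disjointness. It includes Nisan [15] and Assadi [1] for Set Cover, and McGregor and Vu [14] for Max Coverage. When $m$ is large, these bounds hold for far more than $\sqrt n$ passes. They therefore apply to greedy too, and cannot separate other algorithms from it. Assadi, Chen and Khanna [2] prove a polynomial pass bound for another greedy object, the lexicographically first maximal independent set, but there the algorithm must output that very object. We know of no earlier lower bound, beyond logarithmically many passes, for matching the quality of the greedy cover.

Our proof draws on three known tools: partition systems in the style of Feige [11], the round-by-round analysis of pointer chasing that goes back to Nisan and Wigderson [16], and multiparty disjointness under product distributions, studied by Dershowitz, Oshman and Roth [9]. We prove the forms we need. The new step is to use a pointer chain, which greedy is forced to follow, to tell greedy where a good cover is hidden.

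## 2. TECHNICAL BACKGROUND

### 2.1 Passes and memory

The universe $X$ has $n$ items, and a file lists $m$ sets whose union is $X$. A *$(P,s)$-algorithm* reads the file from front to back at most $P$ times, and keeps at most $s$ bits between one set and the next. Its output is computed from its final memory state. It knows $n$ and $m$, and its time and random bits are free.

### 2.2 Closeness to greedy

If $C$ is the set of items covered so far, the *gain* of a set $S$ is $|S\setminus C|$. For $p\ge1$, a *$p$-greedy run* repeatedly picks a set whose gain is at least $1/p$ times the maximum gain, until $C=X$. Exact greedy is the case $p=1$. DFG, as analyzed in [7], performs a $p$-greedy run.

Let $G_p$ be the largest number of sets in a $p$-greedy run on the given instance. An algorithm is *$\rho$-close to $p$-greedy* if, on every instance, with probability at least $2/3$, it outputs a cover of at most $\rho G_p$ sets. Comparing with the largest run means that our lower bounds owe nothing to lucky tie-breaking.

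**Example.** Take a grid with two rows and $2^{t+1}-3$ columns, for $t\ge3$. Split the columns into groups of $2^t-2,\ 2^{t-1},\ 2^{t-2},\ldots,1$ columns. The sets are the two rows and the $t+1$ groups. Greedy takes the two rows. The first group is just one item smaller than a row, but a run that starts with it, and is exactly greedy afterwards, takes all $t+1$ groups. One near miss thus costs a factor $\Theta(\log n)$.

### 2.3 A ladder of sizes

Let $\phi(x)=\lfloor px\rfloor+1$. This is the smallest gain that stops a $p$-greedy run from picking a set of gain $x$. Define
$$W_P(g)=g+\phi(g)+\phi^2(g)+\cdots+\phi^{P-1}(g),$$
and let $\tau=\tau_p(n,P)$ be the largest positive integer $g$ with $W_P(g)\le n$, or $0$ if there is none. This quantity governs both our upper and lower bounds. For exact greedy,
$$\tau_1(n,P)=\max\left\{0,\left\lfloor \frac nP-\frac{P-1}2\right\rfloor\right\}.\tag{1}$$
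For integers $x\le x'$ we have $\phi(x')-\phi(x)\ge x'-x$, and hence
$$W_P(x')-W_P(x)\ge P(x'-x).\tag{2}$$

## 3. FOLLOWING GREEDY AS FAR AS POSSIBLE

### 3.1 The algorithm

The algorithm follows a $p$-greedy run until all gains are at most $\tau$, and then finishes quickly.

The first phase uses buckets, as DFG does, but spends no pass on an empty bucket. Let $a_j=\phi^j(\tau+1)$ for $j\ge0$, and let bucket $j$ consist of the gains in $[a_j,a_{j+1})$. We make $P-1$ passes of the following kind, each starting with an empty tentative list $F$:

- For each set $S$ in the file:
  - If $|S\setminus C|$ lies in a bucket higher than any seen in this pass: let $j$ be that bucket, and reset $F$ to the single set $S$.
  - Else, if $F$ is nonempty and $S$ has at least $a_j$ items outside $C\cup\bigcup F$: append $S$ to $F$.
- At the end of the pass, add the sets of $F$ to the solution and update $C$.

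If $\tau\ge1$, a second phase makes $Q$ further passes, using the threshold method of [5, 7]. Pass $i$ takes each set whose gain, when it is read, is at least $\theta_i=\tau^{1-i/Q}$. Both phases fit in $O(n\log m)$ bits.

### 3.2 Analyzing the algorithm

**LEMMA 1.** *The first phase picks an initial part of a $p$-greedy run, after which every gain is at most $\tau$. For $p=1$, this run breaks ties in file order.*

PROOF. Consider a pass that begins with some gain above $\tau$, and let $j$ be the highest bucket it sees. All gains are at most $a_{j+1}-1\le pa_j$, and each set in the final list has gain at least $a_j$ when its turn comes. So these picks are legal.

After the pass, every gain is below $a_j$. Indeed, the sets before the last reset had smaller gain already, and each later set was either taken or failed the test. For $p=1$, this also shows that each pick is the first set of maximum gain.

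The pass covers at least $a_j$ new items, and successive passes of this kind have strictly decreasing $j$. So $P$ of them would cover at least $W_P(\tau+1)>n$ items. Hence there are at most $P-1$. □

**THEOREM 1.** *Let $p\ge1$, let $P,Q\ge1$ be integers, and let $\tau=\tau_p(n,P)$. If $\tau=0$, the algorithm completes a $p$-greedy run in $P-1$ passes. Otherwise it makes $P-1+Q$ passes and is $\rho$-close to $p$-greedy for*
$$\rho=1+Q(\tau^{1/Q}-1).$$
*For $Q=\lceil\ln^2n\rceil$, this is at most $2+\ln\tau$.*

PROOF. The case $\tau=0$ is Lemma 1. Otherwise, extend the first phase to a complete $p$-greedy run, and suppose this takes $\sigma$ more sets. It suffices to show that the second phase takes at most $\rho\sigma$ sets.

Let $u_i$ be the number of uncovered items after $i$ passes of the second phase. At that time every gain is at most $\theta_i$, so $u_i\le\sigma\theta_i$. Also $u_Q=0$, because $\theta_Q=1$. The number of sets taken is therefore at most
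$$\sum_{i=1}^Q\frac{u_{i-1}-u_i}{\theta_i}
=\frac{u_0}{\theta_1}+\sum_{i=1}^{Q-1}u_i\left(\frac1{\theta_{i+1}}-\frac1{\theta_i}\right)
\le\sigma\left(\tau^{1/Q}+(Q-1)(\tau^{1/Q}-1)\right)=\rho\sigma.$$
The last claim follows from $e^x-1\le x+x^2$ for $x=(\ln\tau)/Q\le1$. □

## 4. OUR LOWER BOUND

### 4.1 Greed cannot be hurried

The algorithm above makes no attempt to be clever. We now show that cleverness does not help.

Our instances contain parts of many random partitions of a set $Y$. One partition is present in full and covers $Y$ cheaply. The others are mostly missing, and there are too many of them for an algorithm with limited memory to spot the complete one. Its label is written at the end of a chain of pointers, and following the chain takes one pass per pointer. Greedy follows the chain automatically.

**Example.** Consider the sets $\{b,x_1,x_2,x_3\}$, $\{a,y_1,y_2\}$ and $\{b,y_1,y_2\}$. Greedy takes the first. By covering $b$ and not $a$, this set points to the second. Greedy takes that one next, and the third becomes useless. The pointer has cost a drop of one in set size.

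The construction repeats this step, and branches so that the final label reaches every part of the hidden partition.

### 4.2 The instances

**Parameters.** Fix a constant $c$, and let $n$ be sufficiently large in terms of $c$. Let $1\le s\le n^c$, $P\ge1$ and $p=1+\varepsilon$ with $0\le\varepsilon\le0.05$. Put
$$h=\lceil\ln n\rceil,\qquad r=P+1,\qquad d=\min\{h,\lfloor1/(10\varepsilon)\rfloor\}\ge2,$$
where $d=h$ if $\varepsilon=0$. There are three further parameters: integers $g,k$ and a real number $\lambda$. Write
$$g_j=\phi^j(g),\qquad \ell_j=\lfloor g_j/(2d)\rfloor,\qquad w=g-\ell_0.$$
We require
$$g\ge2h^5,\qquad k\ge Ph^3,\qquad W_{r+1}(g)+\frac{kg}{1-3/(2d)}\le n,\qquad 0<\lambda\le\Big(1-\frac1h\Big)\ln\frac w{h^5}.\tag{3}$$
Finally, let
$$T=10^4h^2k^2Ps,\qquad \mu=kw\,e^{-\lambda h/(h-1)}.$$
We call the elements of $[T]=\{1,\ldots,T\}$ *labels*. From (3) we get $\ln(Tk+1)=O(h)$, $\lambda\le h$, $\mu\ge kh^5$ and $g_{j+1}\le1.5g_j$. We also get $\ell_j\ge h^4$, and so $\ell_j>0.4g_j/d\ge4\varepsilon g_j$.

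**The forest.** Take a forest with $\lceil k/d^j\rceil$ nodes at height $j$, for $0\le j\le r$. Each node at height $j<r$ has a parent at height $j+1$, and each node has at most $d$ children. We call the $k$ nodes at height $0$ *leaves*, and all others *inner nodes*. The total number of nodes is
$$K\le\frac{kd}{d-1}+r.\tag{4}$$

**Blocks.** Each non-root node $v$ at height $j$ has its own block $B_v$ of $2\ell_j$ items. For each label $y$ we choose a half $H_v(y)\subseteq B_v$ of size $\ell_j$, such that
$$|H_v(y)\setminus H_v(y')|\ge\ell_j/4>\varepsilon g_j\qquad\text{for }y\ne y'.\tag{5}$$
To do so, pick $T$ binary words of length $\ell_j$ at pairwise distance at least $\ell_j/4$, one at a time. This is possible because, by Hoeffding's inequality, each word rules out at most a fraction $e^{-\ell_j/8}\le1/T$ of all words. Identify $B_v$ with $[\ell_j]\times\{0,1\}$, and let $H_v(y)$ be the graph of the $y$th word. For a root, $B_v$ and $H_v(y)$ are empty.

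**Partitions.** Let $Y$ be a further set of $kw$ items. Each label $y$ will have a partition of $Y$ into $k$ parts $A(y,v)$ of size $w$, one for each leaf $v$. Call a collection of parts *spread* if it has at most $k/h$ parts from any one partition.

**LEMMA 2.** *The partitions can be chosen so that every spread collection of at most $\lambda k$ parts misses at least $(1-1/h)\mu$ items of $Y$.*

PROOF. Choose the partitions independently and uniformly. Fix the indices of a spread collection, with $t_y$ parts from partition $y$ and $\sum_yt_y\le\lambda k$. Since $\ln(1-x)\ge-x/(1-x)$, each item is missed with probability
$$\prod_y(1-t_y/k)\ge e^{-\lambda h/(h-1)}.$$
So the expected number of missed items is at least $\mu$.

We use three facts about negative association [12]. The coordinates of a uniformly permuted vector are negatively associated. So is a union of independent negatively associated families. So are nondecreasing functions of disjoint subfamilies of a negatively associated family.

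For each $y$, the indicators of the items missed by its $t_y$ parts form a uniformly permuted vector. Taking products over $y$ shows that the indicators of the items missed by the whole collection are negatively associated. Chernoff bounds hold for such variables [10], so the collection fails with probability at most $e^{-\mu/(2h^2)}\le e^{-kh^3/2}$. There are at most $(Tk+1)^{\lambda k}=e^{O(kh^2)}$ collections, and a union bound finishes the proof. □

**The sets.** Fix the halves and partitions. An instance is now determined by functions $f_1,\ldots,f_r:[T]\to[T]$ and by a vector $b_v\in\{0,1\}^T$ for each leaf $v$. Each non-root node $v$ has a set $S(v,y)$ for every label $y$. A root has only the set $S(v,1)$.

- If $v$ is a leaf, then $S(v,y)=H_v(y)\cup A(y,v)$ when $b_v(y)=1$, and $S(v,y)=H_v(y)$ otherwise.
- If $v$ is at height $j\ge1$, then
$$S(v,y)=H_v(y)\ \cup\ D_v\ \cup\bigcup_{u\text{ child of }v}\big(B_u\setminus H_u(f_j(y))\big).$$

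Here $D_v$ is a set of new padding items, the same for all $y$, that brings the size to exactly $g_j$. There is room for it because $\ell_j+d\ell_{j-1}\le g_j$.

The universe consists of $Y$, the blocks and the padding. Counting half of each block with its node and half with the parent, its size is
$$\sum_{j=0}^r\lceil k/d^j\rceil g_j\le W_{r+1}(g)+kg\sum_{j\ge0}(1.5/d)^j\le n.$$
We enlarge the padding of one root to make the size exactly $n$. We also include all $n$ singletons, so that a cover always exists. Thus $m\le KT+n$.

**The file.** The file starts with one *segment* for each leaf, holding that leaf's sets. The singletons go in the first of these. Then come segments $1,2,\ldots,r$, where segment $j$ holds all the sets of height $j$. Each segment depends on only one of the variables $b_v$ and $f_j$, which we call its *owner*.

**Two distributions.** Define the pointer chain by $z_r=1$ and $z_{j-1}=f_j(z_j)$. In an *unplanted* instance, the functions $f_j$ are uniformly random and each bit $b_v(y)$ is $1$ with probability $q=1/(2h)$, all independently. A *planted* instance is drawn in the same way, except that we then set $b_v(z_0)=1$ for every leaf $v$.

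### 4.3 Analyzing the instances

**Unplanted instances have no small cover.**

**LEMMA 3.** *With probability $1-o(1)$, every collection of at most $\lambda k$ sets of an unplanted instance leaves at least $(1-2/h)\mu>0$ items uncovered.*

PROOF. By a Chernoff bound, the probability that some label $y$ has $\sum_vb_v(y)>k/h$ is at most $Te^{-k/(6h)}=o(1)$. If there is no such label, the parts used in any collection of sets are spread, and Lemma 2 applies. The singletons in the collection cover at most $\lambda k\le\mu/h$ more items of $Y$. □

**Greedy finds the planted cover.** For a node $v$ at height $j$, call $S(v,z_j)$ its *true set*. In a planted instance the $K$ true sets partition $X$. Each block $B_v$ is split between the true sets of $v$ and its parent, each $D_v$ lies in the true set of $v$, and the true sets of the leaves partition $Y$.

**LEMMA 4.** *On every planted instance, every $p$-greedy run picks exactly the $K$ true sets.*

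PROOF. Call a node *done* once its true set has been picked. Suppose, inductively, that only true sets have been picked, that the parent of each done non-root node is done, and that some node is not done.

Let $M$ be the maximum gain. The true sets are disjoint, so $M\ge g_j$ whenever some node at height $j$ is not done. In particular $M\ge g_0$, so no singleton can be picked. Consider a set $S(v,y)$ with $v$ at height $j$. In each of the following cases, its gain is less than $M/p$.

1. *The parent of $v$ exists and is not done.* The gain is at most $g_j<g_{j+1}/p\le M/p$.
2. *The parent of $v$ is done, $y\ne z_j$, and $v$ is either a leaf or not done.* The parent has covered $B_v\setminus H_v(z_j)$. By (5), the gain is less than $(1-\varepsilon)g_j\le g_j/p\le M/p$.
3. *The node $v$ is an inner node and is done.* Then $B_v$, $D_v$ and the blocks of its done children are covered. If all its children are done, the gain is zero. Otherwise it is at most $d\ell_{j-1}\le g_{j-1}/2<M/p$.
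4. *The node $v$ is a done leaf and $y=z_0$.* The gain is zero.

The only remaining sets are true sets of nodes that are not done, and that are roots or have done parents. The run must pick one of these, which preserves the hypothesis. It ends exactly when all nodes are done. □

**Few passes cannot tell the difference.** An algorithm could try to follow the chain, to search for the complete partition, or to combine partial progress on both. The next lemma rules out all three. We write $\Delta$ for total variation distance and $U$ for the uniform distribution on $[T]$.

**LEMMA 5.** *For every $(P,s)$-algorithm, the distributions of its output on planted and unplanted instances are within distance $0.03$.*

PROOF. By convexity we may fix the algorithm's random bits, and we may assume it makes exactly $P$ passes. Unless stated otherwise, probabilities refer to the unplanted distribution.

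*The transcript.* Let $\Pi$ list the memory state after each segment of each pass. In addition, for $1\le j\le P$, we insert $z_j$ in pass $r-j$, just after the state that follows segment $j+1$. A memory state is owned by the owner of its segment, and the entry $z_j$ is owned by $f_{j+1}$.

Each entry is a function of its owner and the earlier entries. For $z_j=f_{j+1}(z_{j+1})$, this is because $z_{j+1}$ was inserted in the previous pass, or is $z_r=1$. Consequently the inputs consistent with a prefix of $\Pi$ form a product set, and each new entry restricts only its owner's factor. This gives:

(a) Conditioned on a prefix of $\Pi$, the variables $f_j$ and $b_v$ are independent. The conditional distribution of a variable changes only at entries that it owns.

Now let $V$ be one of these variables, and let $\Pi'$ be a prefix, of fixed length, in which $V$ owns only memory states. Given the other variables, $\Pi'$ is determined by these at most $Ps$ bits. Since $V$ is independent of the other variables, $I(V;\Pi')\le Ps$. The $T$ coordinates of $V$ are independent, so $\sum_yI(V(y);\Pi')\le Ps$. By the inequalities of Pinsker and Jensen:

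(b) Averaged over $\Pi'$ and a uniform label $y$, the distance between the distribution of $V(y)$ given $\Pi'$ and its unconditioned distribution is at most $\gamma=\sqrt{Ps/T}=1/(100hk)$.

*The end of the chain stays hidden.* For $1\le j\le P$, let $\Pi_j$ be the prefix that ends with the state after segment $j$ in pass $r-j$. Let $\Pi_0=\Pi$. For $0\le j\le P$, define
$$\delta_j=\mathbb E\,\Delta\big((z_j\mid\Pi_j),\,U\big).$$
The function $f_r$ owns no entry of $\Pi_P$, so $z_P=f_r(1)$ is uniform given $\Pi_P$. Thus $\delta_P=0$.

Fix $1\le j\le P$, and let $\eta(y)=\Delta((f_j(y)\mid\Pi_j),U)\in[0,1]$. The prefix $\Pi_{j-1}$ extends $\Pi_j$, contains $z_j$, and has no additional entry owned by $f_j$. By (a), therefore, $\delta_{j-1}=\mathbb E\,\eta(z_j)$.

Given $\Pi_j$, the function $\eta$ is fixed. Replacing $z_j$ by an independent uniform label thus changes this expectation by at most $\delta_j$. In $\Pi_j$ the function $f_j$ owns only memory states, so (b) gives $\delta_{j-1}\le\delta_j+\gamma$. Hence $\delta_0\le P\gamma$.

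*Planting goes unnoticed.* Let $E$ be the event that $b_v(z_0)=1$ for all leaves $v$. It has probability $q^k$ whatever the functions $f_j$ are. So the planted distribution is the unplanted distribution conditioned on $E$.

Write $\nu(y)=\Pr[z_0=y\mid\Pi]$ and $\pi_v(y)=\Pr[b_v(y)=1\mid\Pi]$. By Bayes' rule and (a), the ratio of the planted to the unplanted probability of a transcript is
$$L=\frac{\Pr[E\mid\Pi]}{q^k}=\sum_y\nu(y)\prod_v\frac{\pi_v(y)}q.$$
The distance between the two distributions of $\Pi$ is $\mathbb E(1-L)^+$, where $x^+=\max\{x,0\}$. Put
$$\psi(y)=\Big(1-\prod_v\frac{\pi_v(y)}q\Big)^+\in[0,1].$$
For nonnegative numbers $x_v$ we have $(1-\prod x_v)^+\le\sum(1-x_v)^+$, so $\psi(y)\le\sum_v|\pi_v(y)-q|/q$. Using convexity, then the definition of $\delta_0$, and then (b) for each $b_v$, we get
$$\mathbb E(1-L)^+\le\mathbb E\sum_y\nu(y)\psi(y)\le\delta_0+\mathbb E\,\frac1T\sum_y\psi(y)\le P\gamma+\frac{k\gamma}q\le3hk\gamma=0.03.$$
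The output is a function of $\Pi$, so the lemma follows. □

### 4.4 Results

It remains to choose the parameters.

**THEOREM 2.** *Fix $c$, and let $n$ be sufficiently large in terms of $c$. Let $1\le p\le1.05$, $1\le s\le n^c$ and $P\ge1$, and suppose that $\tau=\tau_p(n,P)\ge1$. Then no $(P,s)$-algorithm is $\rho$-close to $p$-greedy for*
$$\rho=\big(1-15(p-1)\big)\,(\ln\tau-9\ln\ln n).$$
*This holds already for instances with $m=O(n+sP^4\log^{11}n)$ sets.*

PROOF. We may assume $\tau\ge\ln^9n$, since otherwise $\rho<0$. Take
$$k=Ph^3,\qquad g=\lfloor\tau/(14h^3)\rfloor,\qquad\lambda=(1-1/h)\ln(w/h^5).$$
Then $g\ge2h^5$ and $w\ge3g/4$, so $\lambda>0$. Since $g_2\le\tau/2$, inequality (2) gives
$$W_{r+1}(g)=g_0+g_1+W_P(g_2)\le3g+n-P\tau/2.$$
Also $kg/(1-3/(2d))\le4kg$, and $3g+4kg\le7kg\le P\tau/2$. So (3) holds. The bound on $m$ follows from $K\le3k$.

We have $\lambda\ge\ln\tau-8\ln h-O(1)$. Since $1/d\le\max\{1/h,15\varepsilon\}$, inequality (4) gives
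$$k/K\ge1-1/d-r/k\ge1-15\varepsilon-2/h.$$
Using $\lambda\le h$ and $1-15\varepsilon\ge1/4$, we get, for large $n$,
$$\lambda k/K\ge(1-15\varepsilon)\lambda-2\ge\rho.$$

Suppose an algorithm is $\rho$-close, and consider the event that it outputs at most $\lambda k$ sets. On a planted instance $G_p=K$ by Lemma 4, so the event has probability at least $2/3$. On an unplanted instance the output must be a cover with probability at least $2/3$, so by Lemma 3 the event has probability at most $1/3+o(1)$. This contradicts Lemma 5. □

In the two corollaries below, the algorithms use $O(n\log m)$ bits. The lower bounds allow $n^c$ bits and hold for large $n$, on instances with $n^{c+O(1)}$ sets.

**COROLLARY 1 (exact greedy).**

*(i) Greedy can be run exactly in fewer than $\sqrt{2n}$ passes. For any constant $\rho$, no algorithm with at most $\sqrt{2n}-\ln^{10}n$ passes is $\rho$-close to greedy.*

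*(ii) For $2\lceil\ln^2n\rceil\le P\le\sqrt{2n}-1$, the best factor achievable in $P$ passes is $\ln(n/P-P/2)\pm O(\log\log n)$.*

PROOF. By (1), $\tau_1(n,P)=0$ once $P(P+1)/2>n$. The least such $P$ has $P-1<\sqrt{2n}$, so Theorem 1 gives the first claim.

For $P\le\sqrt{2n}$, put
$$x=\frac nP-\frac P2=\frac{(\sqrt{2n}-P)(\sqrt{2n}+P)}{2P}\ge\sqrt{2n}-P.$$
Then $\tau_1(n,P)\ge x-1/2$, and Theorem 2 gives both lower bounds.

For the upper bound in (ii), let $Q=\lceil\ln^2n\rceil\le P/2$, and apply Theorem 1 with $P-Q$ in place of $P$. We have
$$\tau_1(n,P-Q)\le\frac{2n-(P-Q)^2}{2(P-Q)}+\frac12\le2x+2Q+\frac12.$$
As $x\ge1$, the factor is at most $\ln x+O(\log\log n)$. □

**COROLLARY 2 (relaxed greedy).** *Fix $1<p\le1.05$ and $0<\beta<1$. A $p$-greedy run can be completed in $\lfloor\log_pn\rfloor+1$ passes. An algorithm that makes at most $\beta\log_pn$ passes and is $\rho$-close to $p$-greedy must have*
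$$\rho\ge\big(1-15(p-1)\big)(1-\beta)\ln n-O(\log\log n).$$

PROOF. For $P=\lfloor\log_pn\rfloor+2$ we have $W_P(1)\ge p^{P-1}>n$, so Theorem 1 applies with $\tau=0$.

For the lower bound, note that $\phi^j(g)\le p^j(g+1/\varepsilon)$. If $P\le\beta\log_pn$, this gives $W_P(g)\le(g+1/\varepsilon)n^\beta/\varepsilon$. Hence $\tau=\Omega(n^{1-\beta})$, and Theorem 2 applies. □

DFG returns at most $G_p$ sets, so this lower bound also holds with DFG's own cover as the benchmark.

## 5. EXTENSIONS

**Max Coverage.** Here the input includes a budget $K$, and the aim is to cover as many items as possible with $K$ sets. The benchmark is the number of items covered by the first $K$ sets of exact greedy, with ties broken in file order. For Set Cover, any fixed fraction $\beta<1$ of the $\sqrt{2n}$ passes gives the same factor, $(\frac12\pm o(1))\ln n$. For Max Coverage, the guarantee improves steadily with $\beta$.

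**THEOREM 3.** *Fix $0<\beta<1$ and $c\ge1$. Let $P=\lfloor\beta\sqrt{2n}\rfloor$ and $\alpha=1-(1-\beta^2)/e$. A deterministic algorithm with $P$ passes and $O(n\log m)$ bits always achieves a fraction $\alpha-o(1)$ of greedy's coverage. For fixed $\alpha'>\alpha$ and large $n$, no $(P,n^c)$-algorithm achieves a fraction $\alpha'$ with probability $2/3$ on all instances with $n^{c+O(1)}$ sets.*

PROOF. Let $Q=\lceil\ln^2n\rceil$. Make $P-Q$ passes of the first phase, with one bucket for each positive integer gain. Stop if the budget is spent or $X$ is covered, since we have then matched greedy. Otherwise the passes used distinct gains, so they have covered $x\ge(P-Q)^2/2=(\beta^2-o(1))n$ items.

Let $K'$ be the remaining budget, and suppose greedy covers $x'$ more items with it. Make $Q$ passes with thresholds $n^{1-i/Q}$, until the budget is spent or $X$ is covered. Each pick has at least $n^{-1/Q}=1-o(1)$ times the maximum gain.

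Whenever we are $u>0$ items short of $x+x'$, one of greedy's at most $K'$ remaining sets has gain at least $u/K'$. The final shortfall is thus at most
$$x'\big(1-n^{-1/Q}/K'\big)^{K'}\le(1/e+o(1))\,x'.$$
Since $x'/(x+x')\le1-x/n$, the first claim follows.

For the lower bound, one more pass and $n$ more bits let an algorithm count the items that its answer covers. Apply Section 4.2 to this extended algorithm, with $p=1$ and $g=h^6$. Take $k$ as large as the third condition of (3) allows.

Here $d=h$ and $W_{r+1}(g)=(\beta^2+o(1))n$. Therefore $kw=(1-\beta^2-o(1))n$, $k\ge(P+1)h^3$, and the number of nodes is $K=(1+o(1))k$. Use $K$ as the budget and set $\lambda=K/k$. Then (3) holds and $\mu=(1-\beta^2-o(1))n/e$.

On planted instances, greedy covers all $n$ items by Lemma 4. On unplanted instances, with probability $1-o(1)$, no $K$ sets cover more than $(\alpha+o(1))n$ items, by Lemma 3. If the algorithm achieved a fraction $\alpha'$, testing whether its count reaches $\alpha'n$ would contradict Lemma 5. □

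**Rewriting sets.** It is suggested in [7] that multiple pass greedy could write each set back with its covered items removed. More generally, let an algorithm overwrite each record, as it is read, with any string, to be read at the same position in the next pass. The contents of a segment are then still a function of its owner and the earlier transcript entries, as in the lower bounds of [8] for streams with writing. So Lemma 5 and all our lower bounds hold unchanged. Such rewriting can shorten the passes, but it does not evade our bounds on their number.

**Sorted input.** DFG begins by grouping the sets by size, so one might hope that sorted input is easier. Given one of our instances, add a set $Z$ of $n+1$ new items at the front, and pad every other set to size $n$ with items of $Z$. The file is now in order of nonincreasing size. Exact greedy takes $Z$ and then proceeds as before, and any cover of the new instance yields a cover of the old one. The universe has only grown to $2n+1$ items, so staying within a constant factor of greedy still takes $\Omega(\sqrt n)$ passes.

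## 6. CONCLUDING REMARKS

We asked whether an algorithm making few passes can be guaranteed to do about as well as greedy on each instance. When the sets come in a worst-case order and greatly outnumber the bits of memory, it cannot. A polylogarithmic number of passes essentially matches greedy's worst-case ratio, but matching its actual cover to any constant factor takes almost $\sqrt{2n}$. The close agreement seen in experiments must therefore depend on properties of the data or of its order.

It would be useful to identify those properties. Our bounds also leave open the cases in which the sets arrive in random order, memory holds a counter for every set, or the algorithm may sort the data repeatedly on disk.
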